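\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\Tmp}{\mathrm{Tmp}}
\newcommand{\Tlo}{T^{\min}}
\newcommand{\Thi}{T^{\max}}
\allowdisplaybreaks

\begin{document}
\title{Transient Line Ratings in Optimal Power Flow: Variable Resistance, Exact Convexity, and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transient Dynamic Line Rating (DLR) unlocks grid capacity by limiting the temperature of a conductor instead of its current. Rabecq, Lee, and Sun solved the conductor heat equation in closed form for constant resistance and linear convection, obtaining an exact but nonconvex dispatch model. We extend their theorem to temperature-dependent resistance and determine exactly when the admissible current profiles form a convex set. Under arbitrarily varying weather, the necessary and sufficient condition is a quadratic inequality evaluated at the temperature limit. We also characterize convexity for a general smooth heat balance, and show that an explicit rescaling of the squared current always makes the exact model convex. This removes the multiplier hypothesis from the convergence analysis of the Alternating Direction Method of Multipliers (ADMM) for this problem. For a typical conductor in light wind, the model with variable resistance is convex in the current on every horizon, while its constant-resistance simplification is not.
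\end{abstract}

\section{Introduction}
\begin{table}[t]
\caption{Main notation for one line}
\centering
\begin{tabular}{|c|p{0.62\columnwidth}|}
\hline
\textbf{Notation}&\textbf{Description}\\ \hline
$\Delta$, $M$ & Length and number of dispatch intervals\\
$\sW$, $W_t$ & Set of weather states, weather on interval $t$\\
$I_t$, $\iota_t$ & Current and its squared magnitude\\
$T(\tau)$, $T_t$ & Temperature at time $\tau$, at time $t\Delta$\\
$\Tlo$, $\Thi$ & Lowest temperature considered, temperature limit\\
$C$, $R$, $Q_W$ & Heat capacity, resistance, net cooling (per length)\\
$z$, $Z$ & Rescaled temperature, its value at $\Thi$\\
$L_W(z)$ & Squared steady-state current at $z$\\
$\gamma$, $c$, $m$ & Exponent in $(0,2]$, $c=1-\gamma/2$, $m=2/\gamma$\\ \hline
\end{tabular}
\end{table}

\IEEEPARstart{A}{n} overhead conductor takes longer to heat up than a modern dispatch interval lasts. A cool line can therefore exceed its steady-state rating for a while. To use this margin safely, an Optimal Power Flow (OPF) model must include the heat balance of the line \cite{ieee}. This differential equation is nonlinear: radiation is quartic in the temperature, and Joule heating multiplies the squared current by a temperature-dependent resistance.

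Most studies simplify the equation. Approximate or discretized heat balances have been used in unit commitment \cite{nick}, dispatch \cite{ngoko}, and predictive control \cite{almassalkhi,straub}. Yao et al.\ \cite{yao} keep the variable resistance and derive an approximate analytical solution. The closest work is that of Rabecq, Lee, and Sun \cite{rls}. Their Theorem~5 solves the equation exactly for constant resistance and linear convection, which yields a finite model for multi-period AC OPF (ACOPF). This model is nonconvex, and their ADMM analysis controls the nonconvexity through a hypothesis on the multipliers of the temperature subproblems. Table~\ref{tab:lit} summarizes the comparison.

In control theory, Rantzer and Bernhardsson \cite{rantzer} showed that a monotone system with a convex vector field has trajectories that are convex in the input. They also used a logarithmic change of state to reach this form. See \cite{kircher,sootla} for related results. These results do not apply to the heat equation as written, because the radiative term is concave.

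\begin{table}[t]
\caption{Analytical treatments of the transient heat equation}
\label{tab:lit}
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
 & \cite{yao} & \cite{rls} & \textbf{This work}\\ \midrule
Exact solution & No & Yes & \textbf{Yes}\\
Variable resistance & Yes & No & \textbf{Yes}\\
Exact convex model & No & No & \textbf{Yes}\\
Sharp convexity criterion & No & No & \textbf{Yes}\\ \bottomrule
\end{tabular}
\end{table}

This work strengthens the theorem of \cite{rls} in two ways. First, we remove its constant-resistance assumption, which is an elementary step. Second, and mainly, we show that the exact model can be made convex. We determine for which exponents $\gamma\in(0,2]$ the thermal limits are convex in $|I_t|^\gamma$. Here $\gamma=2$ gives the variable of \cite{rls}, and $\gamma=1$ gives the physical current. We then drop the linear convection assumption as well, and exhibit a current scale in which the limits are always convex. To our knowledge, these are the first convexity characterizations for transient ratings with exact radiative cooling.

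Section~\ref{sec:temp} states the results on the temperature dynamics. Section~\ref{sec:opf} applies them to OPF and Section~\ref{sec:admm} to ADMM. Section~\ref{sec:comp} evaluates the criteria for a typical conductor. The longer proofs are in the appendices.

\section{Study of the Temperature Dynamics}\label{sec:temp}
\subsection{Single-period and multi-period models}
We fix one line. Its temperature, in Kelvin, obeys
\begin{equation}\label{eq:heat}
C(T)\frac{dT}{d\tau}=R(T)\,\iota-Q_W(T),
\end{equation}
where $Q_W$ is the convective and radiative loss minus the solar gain. As in \cite{rls}, the squared current $\iota$ and the weather $W\in\sW$ are constant on each dispatch interval. We fix $0<\Tlo<\Thi$ and make one standing assumption.

\begin{assumption}\label{ass}
On $[\Tlo,\Thi]$, the functions $C>0$, $R>0$, and $Q_W$ are twice continuously differentiable. For each $W\in\sW$, we have $(Q_W/R)'>0$ and $Q_W(\Tlo)\le0<Q_W(\Thi)$.
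\end{assumption}

Thus an unloaded line settles in $[\Tlo,\Thi)$, and a higher temperature allows a higher steady-state current.

\begin{definition}[Quartic model]
In the \emph{quartic model}, $C$ is constant, $R(T)=r_0+r_1T$ with $r_1\ge0$, and $Q_W(T)=b_WT^4+k_WT-a_W$ with $b_W>0$ and $k_W\ge0$.
\end{definition}

\begin{remark}
The model of \cite{rls} is the case $r_1=0$. In the quartic model, $(Q_W/R)'>0$ follows from the other conditions: $RQ_W'-r_1Q_W$ is positive at $\Tlo$ and has derivative $RQ_W''\ge0$.
\end{remark}

An \emph{instance} consists of $\Delta>0$, $M\ge1$, weather states $W_1,\dots,W_M\in\sW$, and an initial temperature $T_0\in[\Tlo,\Thi]$. Its admissible sets are
\begin{align*}
\Tmp&=\{\iota\in\R_+^M: T(\tau)\le\Thi\text{ on }[0,M\Delta]\},\\
\Tmp^{[\gamma]}&=\{(\iota_1^{\gamma/2},\dots,\iota_M^{\gamma/2}):\iota\in\Tmp\}.
\end{align*}
On each interval, \eqref{eq:heat} is scalar and autonomous, so $T$ is monotone. Hence $\Tmp$ is described by the $M$ inequalities $T_t\le\Thi$.

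\begin{definition}
The line is \emph{$\gamma$-convex} if $\Tmp^{[\gamma]}$ is convex for every instance.
\end{definition}

Throughout, $0<\gamma\le2$, $c=1-\gamma/2$, and $m=2/\gamma$. We omit the subscript $W$ when it is clear.

\subsection{Closed form and convexity threshold}
In the quartic model, define
\begin{gather*}
\alpha=\frac{r_1}{R(\Thi)},\qquad
\Theta=R(\Thi)\int_{\Tlo}^{\Thi}\frac{dT}{R(T)},\\
N_W=Q_W'(\Thi)-\alpha Q_W(\Thi).
\end{gather*}

\begin{theorem}[Closed form and sharp convexity]\label{thm:main}
Consider the quartic model.

\textup{(a)} For each $\iota\ge0$, the polynomial $\Pi=(Q-\iota R)/b$ has exactly two real roots, $-s_2<\Tlo\le s_1$. If $T_0=s_1$, the temperature is constant. For any other $T_0\ge\Tlo$, it tends monotonically to $s_1$ and is determined by $b\tau/C=\Gamma(T(\tau))-\Gamma(T_0)$, where
\begin{align*}
\Gamma(T)={}&\frac{p}{g_1g_2}\log(T^2-pT+q)\\
&-\frac1{s_1+s_2}\Big(\frac{\log|T-s_1|}{g_1}-\frac{\log(T+s_2)}{g_2}\Big)\\
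&+\frac{4s_1s_2}{g_1g_2\sqrt{g_3}}\arctan\frac{2T-p}{\sqrt{g_3}},
\end{align*}
with $p=s_2-s_1$, $q=p^2+s_1s_2$, $g_1=p^2+2s_1^2$, $g_2=p^2+2s_2^2$, and $g_3=p^2+2s_1^2+2s_2^2$.

\textup{(b)} The line is $\gamma$-convex if and only if some $\nu\in[0,1/\Theta]$ satisfies
\begin{equation}\label{eq:crit}
c\,Q_W\nu^2-c\,N_W\nu+Q_W''-\alpha N_W\le0\quad\forall W\in\sW,
\end{equation}
where $Q_W$ and $Q_W''$ are evaluated at $\Thi$.

\textup{(c)} Suppose that $\sW$ has one element and $Q(\Tlo)=0$. Then the line is $\gamma$-convex if and only if
\begin{equation}\label{eq:gstar}
\gamma\le\gamma^*:=2-\frac{8\,Q\,(Q''-\alpha N)}{N^2}\bigg|_{T=\Thi}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For $r_1=0$, part (a) is the formula of \cite[Thm.~5]{rls}, and its proof uses the same partial fractions. In that case, \eqref{eq:crit} with $\gamma=2$ reads $Q_W''\le0$. The model of \cite{rls} is therefore never $2$-convex, although it may be convex in the current itself.

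\subsection{General heat balance}
We now allow any $C$, $R$, and $Q_W$ satisfying Assumption~\ref{ass}. Set
\[
z(T)=\int_{\Tlo}^T\frac{C}{R},\quad Z=z(\Thi),\quad L_W(z(T))=\frac{Q_W(T)}{R(T)}.
\]
Then $L_W'>0$, $L_W(0)\le0<L_W(Z)$, and \eqref{eq:heat} becomes
\begin{equation}\label{eq:z}
\dot z=\iota-L_W(z).
\end{equation}

\begin{theorem}[General heat balance]\label{thm:gen}
\textup{(a)} Let $0<\gamma<2$. The line is $\gamma$-convex if and only if there is a function $P:(0,Z)\to\R$ such that
\begin{enumerate}
\item[(i)] $P$ is nonincreasing and $P'\le-P^2$ almost everywhere;
\item[(ii)] $cPL_W-L_W'$ is nondecreasing for every $W\in\sW$.
\end{enumerate}

\textup{(b)} For any instance, let $\kappa=\min L_{W_t}'(z)$ and $\Lambda=\max L_{W_t}''(z)$, over all $t$ and $z\in[0,Z]$. Let $\lambda>0$ satisfy $\lambda\ge4\Lambda/\kappa^2$, and put
\begin{equation}\label{eq:phi}
\varphi_\lambda(\iota)=(1-e^{-\lambda\iota})/\lambda .
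\end{equation}
Then the coordinatewise image $\varphi_\lambda(\Tmp)$ is convex.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gen}.
\end{proof}

The proof turns $P$ into a temperature scale in which the vector field is jointly convex. Part (a) is thus a converse to the principle of \cite{rantzer} for this equation: if all admissible sets are convex, then such a scale exists.

\subsection{Fixed dispatch interval and fixed horizon}
The criteria above cover all $\Delta$ and $M$ at once. The next result shows that fixing a realistic $\Delta$ barely moves the threshold \eqref{eq:gstar}. It also certifies convexity beyond the threshold on short horizons.

\begin{proposition}\label{prop:fixed}
Consider the quartic model.

\textup{(a)} In the setting of Theorem~\ref{thm:main}(c), fix $\Delta$. Let $d=N\Delta/(4C)$ and $\chi=\tanh(d)/d$. If $\gamma>2-\chi(2-\gamma^*)$, then $\Tmp^{[\gamma]}$ is nonconvex for some instance with this $\Delta$.

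\textup{(b)} Let $\gamma<2$ and fix an instance. Suppose that the solution of
\begin{equation}\label{eq:ric}
C\dot S=\max\{0,\;Q-NS+(Q''-\alpha N)S^2/c\}
\end{equation}
with $S(0)=\Theta$ is finite on $[0,M\Delta]$. Here the coefficients are evaluated at $\Thi$, in the weather of the current interval. Then $\Tmp^{[\gamma]}$ is convex.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

\section{Multi-period OPF with Transient Ratings}\label{sec:opf}
Line currents are linear in the rectangular bus voltages. In the DC approximation, they are linear in the injections. This makes $\gamma=1$ the relevant exponent for network models, and the threshold then has a computational meaning.

\begin{proposition}\label{prop:opf}
\textup{(a)} If a line is $1$-convex, its admissible phasor profiles $I\in\mathbb C^M$ form a convex set. If every line is $1$-convex, multi-period DC OPF with convex costs, ramping limits, and exact transient ratings is a convex problem.

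\textup{(b)} If a line is not $1$-convex, it has a fixed instance for which the following problem is NP-hard: given rational linear inequalities in vectors $x^1,\dots,x^n$, decide whether they have a solution with every $x^i\in\Tmp^{[1]}$.
\end{proposition}
\begin{proof}
Lowering a current lowers all later temperatures, so $\Tmp^{[1]}$ is downward closed in $\R_+^M$. Part (a) follows from this and the triangle inequality.

For (b), take an instance in which the closed set $\Tmp^{[1]}$ is nonconvex. It contains points $a,a'$ such that $x(s)=(1-s)a+sa'$ is inadmissible for $0<s<1$. Replace $a,a'$ by nearby nonnegative rational points below them. Then $x(0)$ and $x(1)$ remain admissible, and $x(s)$ remains inadmissible for $s\in[1/3,2/3]$.

Given a 3-SAT formula, impose $x^i=x(s_i)$ with $0\le s_i\le1$. Represent literals by $s_i$ or $1-s_i$, and require each clause to have sum at least $1$. A satisfying assignment solves this system. Conversely, in any solution each clause has a literal of value at least $1/3$, hence above $2/3$. Rounding then satisfies the formula.
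\end{proof}

\section{Decomposition and Convergence of ADMM}\label{sec:admm}
The decomposition of \cite{rls} separates the ACOPF problems, one per period, from the temperature and ramping constraints. It enforces consensus on $\iota$ and on the generation $p^G$. Its descent estimate \cite[Prop.~11]{rls} requires the penalty $\rho$ to exceed a constant times the multipliers of the temperature subproblem. That subproblem is a projection, and for a given projected point its multipliers are proportional to $\rho$. Increasing $\rho$ therefore does not by itself secure the hypothesis.

We instead enforce consensus on $\varphi_\lambda(\iota)$, with $\lambda$ chosen for each line by Theorem~\ref{thm:gen}(b). Add these quantities to the ACOPF variables $x$, and let $Ax=-(\varphi_\lambda(\iota),p^G)$, so that $\|A\|=1$. The dispatch problem is equivalent to
\[
\min\{f(x):x\in X,\ y\in Y,\ Ax+y=0\}.
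\]
Here $f$ is the cost, with lower bound $\underline f$, and $X$ is the product of the ACOPF sets. The set $Y$ is the product of the sets $\varphi_\lambda(\Tmp)$ and the ramping polyhedra, and it is convex.

Following \cite{sunsun,rls}, introduce a slack $u$, an outer multiplier $w$, and penalties $\theta>0$ and $\rho=2\theta$. With $e=Ax+y+u$, let
\[
\sL=f(x)+w^\top u+\tfrac\theta2\|u\|^2+v^\top e+\tfrac\rho2\|e\|^2 .
\]
Start from $x\in X$, $y\in Y$, and $v=-w-\theta u$. An iteration has four steps.
\begin{enumerate}
\item Move $x$ to a stationary point of $\sL$ on $X$ without increasing $\sL$. This is the subproblem assumption of \cite{rls}.
\item Move $y$ to any KKT point of $\sL$ on $Y$, described by its nonnegativity, temperature, and ramping inequalities.
\item Minimize $\sL$ over $u$.
\item Replace $v$ by $v+\rho e$.
\end{enumerate}
The \emph{dual residuals} are the distances from $-A^\top v$ to the limiting subdifferential $\partial(f+\delta_X)(x)$, and from $-v$ to the normal cone of $Y$ at $y$.

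\begin{proposition}[Convergence without multiplier bounds]\label{prop:admm}
For every $\theta>0$, step 2 returns the unique global minimizer. Let $D=\sL^{(0)}-\underline f+\|w\|^2/(2\theta)$. One of the first $n$ iterates has dual residuals at most $\sqrt{8\theta D/n}$ and $\|e\|^2\le D/(4\theta n)$.

In particular, start from a feasible dispatch with $u=v=w=0$ and $D>0$, and take $\theta=2D/\epsilon^2$. Within $\lceil16D^2/\epsilon^4\rceil$ iterations, some iterate has both dual residuals and $\|Ax+y\|$ at most $\epsilon$.
\end{proposition}
\begin{proof}
Let $y^+$ be a KKT point and $y'\in Y$. The segment between them lies in $Y$, so each active constraint has nonpositive derivative along $y'-y^+$. Thus $\nabla_y\sL(y^+)^\top(y'-y^+)\ge0$, which gives
\[
\sL(y')-\sL(y^+)\ge\tfrac\rho2\|y'-y^+\|^2 .
\]

The rest is the descent argument of \cite{sunsun}. Write $\delta y,\delta u$ for the changes in one iteration. Steps 3 and 4 restore $v=-w-\theta u$, so $e=-\delta u/2$. Step 3 lowers $\sL$ by $\frac{3\theta}2\|\delta u\|^2$, and step 4 raises it by $\frac\theta2\|\delta u\|^2$. Each iteration therefore lowers $\sL$ by at least $\theta(\|\delta y\|^2+\|\delta u\|^2)$. At its end,
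\[
\sL=f(x)+w^\top(u-e)+\tfrac\theta2\|u-e\|^2+\tfrac\theta2\|e\|^2,
\]
which is at least $\underline f-\|w\|^2/(2\theta)$. So one of the first $n$ iterations has $\|\delta y\|^2+\|\delta u\|^2\le D/(\theta n)$. The optimality conditions of steps 1 and 2 bound its dual residuals by $\rho\|\delta y+\delta u\|$ and $\rho\|\delta u\|$.

Finally, $u-e=-(Ax+y)$. For $w=0$, the last display gives $\|Ax+y\|^2\le2D/\theta$ at every iterate.
\end{proof}

The order $1/\epsilon^4$ is the same as in \cite{rls}. The gain is that it needs no multiplier bound, and that it holds for every heat balance in Assumption~\ref{ass}.

\section{Computations}\label{sec:comp}
We evaluate the criteria for rounded parameters typical of a Drake conductor, in SI units:
\[
Q(T)=b(T^4-T_a^4)+k(T-T_a)-q^s,
\]
with $b=4\cdot10^{-9}$, $C=1310$, and $\Thi=373$.

\subsection{Constant weather}
Take $T_a=313$, $q^s=22.4$, and $k=1.37$, which corresponds to a crosswind of about $0.6$\,m/s. At $\Thi$ we have $Q\approx98.84$, $Q'\approx2.200$, and $Q''\approx6.678\cdot10^{-3}$.

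For aluminum, $\alpha=0.003$ and \eqref{eq:gstar} gives $\gamma^*\approx1.789$. The limits are then convex in the current on every horizon.

With constant resistance, $\gamma^*\approx0.909$. For $\Delta=300$\,s we have $\chi>0.994$, so Proposition~\ref{prop:fixed}(a) gives nonconvex instances for all $\gamma\ge0.92$. Freezing the resistance thus creates a nonconvexity in the current that the more accurate model does not have. It takes a long horizon to appear. With $\Tlo=313$ and $\gamma=1$, the solution of \eqref{eq:ric} stays finite for about $9.1\cdot10^3$\,s, which certifies convexity up to $2.5$ hours.

\subsection{Varying weather}
Let $\alpha=0.003$ and $\gamma=1$. Twice the left side of \eqref{eq:crit} equals
\[
(\nu^2+\alpha\nu+2\alpha^2)Q-(\nu+2\alpha)Q'+2Q''.
\]
Over $T_a\ge\Tlo$ and $q^s\ge0$, this is largest at $T_a=\Tlo$ and $q^s=0$. Table~\ref{tab:weather} gives the resulting bounds. In each row, the limits are convex in the current for every weather sequence in the stated range with $Q_W(\Thi)>0$.

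\begin{table}[h]
\caption{Weather ranges certified by Theorem~\ref{thm:main}(b)}
\label{tab:weather}
\centering
\begin{tabular}{@{}ccccc@{}}
\toprule
Ambient & Convection & $\nu$ & $1/\Theta$ & Upper bound $\times10^3$\\ \midrule
$T_a\ge283$ & $k\ge1.26$ & $0.005$ & $0.0095$ & $7.23-5.78k$\\
$T_a\ge233$ & $k\ge2.10$ & $0.003$ & $0.0055$ & $8.25-3.96k$\\ \bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
The closed-form transient temperature model extends to variable resistance, and its convexity is decided by a test at the temperature limit. An exponential rescaling of the squared current makes the exact model convex in any weather, without relaxation or loss of capacity. The AC power flow equations remain nonconvex. Our smoothness assumption also excludes the points where the convection formulas of \cite{ieee} are not twice differentiable, such as switches between regimes. The effect of the new consensus variable on large-scale running times remains to be tested.

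\appendices
\section{Proof of Theorem~\ref{thm:gen}}\label{app:gen}
Extend each $L_W$ to a $C^2$ function on $\R$ with bounded derivative. This does not change $\Tmp$. By scalar comparison, $z(\tau)\ge0$, and $z(\tau)>0$ if $z_0>0$. The value $z_t=z(t\Delta)$ is $C^2$ and strictly increasing in each of $z_0,\iota_1,\dots,\iota_t$. The set $\Tmp$ is compact, since its points satisfy $\iota_t\Delta\le Z+\Delta L_{W_t}(Z)$.

Let $\Tmp^\circ$ be the subset on which $z_t<Z$ for all $t\ge1$. If $\iota\in\Tmp$ and $0<\varepsilon<1$, then $(1-\varepsilon)\iota\in\Tmp^\circ$. At a step with $\iota_t>0$ this follows from strict monotonicity, and at a step with $\iota_t=0$ it follows from $L_{W_t}(Z)>0$. Hence $\Tmp^\circ$ is dense in $\Tmp$.

\subsection{Sufficient conditions}
The first lemma is the comparison argument of \cite{rantzer}, applied after a change of scale.

\begin{lemma}\label{lem:scale}
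Fix $\Delta$, $M$, and the weather sequence. Let $\varphi$ be continuous and strictly increasing on $\R_+$. Let $\psi(\tau,z)$ be continuous on $[0,M\Delta]\times(0,Z)$, and $C^1$ with $\psi_z>0$ during each dispatch interval. Suppose that for each $\tau$,
\[
G=\psi_\tau+\psi_z\,(\iota-L(z))
\]
is a convex function of $(w,x)=(\psi(\tau,z),\varphi(\iota))$. Then $\varphi(\Tmp)$ is convex for every $z_0\in[0,Z]$.
\end{lemma}
\begin{proof}
Let $0<z_0<Z$. Take two profiles in $\Tmp^\circ$, with transformed inputs $x^0,x^1$ and transformed trajectories $w^0,w^1$. Let $\bar x$ and $\bar w$ be convex combinations of these with the same weights. Convexity gives $\dot{\bar w}\ge G(\tau,\bar w,\bar x)$.

Define $\bar z$ by $\psi(\tau,\bar z)=\bar w$. It starts at $z_0$, lies between the two trajectories, and satisfies $\dot{\bar z}\ge\varphi^{-1}(\bar x)-L(\bar z)$. By comparison, the trajectory driven by $\varphi^{-1}(\bar x)$ is at most $\bar z<Z$. Thus $\varphi(\Tmp^\circ)$ is convex, and so is its closure $\varphi(\Tmp)$.

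The set for $z_0=Z$ is the intersection of the sets for $0<z_0<Z$. The set for $z_0=0$ is the closure of their nested union, because each point of its $\Tmp^\circ$ stays admissible for small $z_0>0$. Both are therefore convex.
\end{proof}

\emph{Sufficiency in part (a).} Let $B$ be a primitive of $P$. Take $\psi'=e^{-cB}$ and $\iota=x^m$, and put $E=e^{B/m}$. Since $c=(m-1)/m$,
\[
G=\frac{x^m}{E^{m-1}}-\psi'L .
\]
We have $dE/dw=Pe^B/m$. By (i), this is nonincreasing: as measures, $d(Pe^B)=e^B(dP+P^2dz)\le0$, because the singular part of $dP$ is nonpositive. So $E$ is concave in $w$. The perspective function $x^m/E^{m-1}$ is convex in $(x,E)$ and nonincreasing in $E$. It is therefore convex in $(w,x)$.

Next, $d(-\psi'L)/dw=cPL-L'$ is nondecreasing by (ii). Hence $G$ is convex and Lemma~\ref{lem:scale} applies.

\emph{Part (b).} Let $\mu=\lambda\kappa/2$, $\omega=e^{-\mu z}$, $\psi=-\omega$, and $x=\varphi_\lambda(\iota)$. Then
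\[
-G=\frac\mu\lambda\,\omega\log\frac{1-\lambda x}{\omega}
+\mu\omega\Big(L(z)-\frac{\mu z}{\lambda}\Big).
\]
The first term is a perspective of the logarithm, so it is concave in $(\omega,x)$. The derivative of the second term in $\omega$ is $\mu L-\mu^2z/\lambda-L'+\mu/\lambda$. The derivative of this expression in $z$ is
\[
\mu L'-\mu^2/\lambda-L''\ge\lambda\kappa^2/4-\Lambda\ge0 .
\]
Since $\omega$ decreases with $z$, the second term is concave in $\omega$. Lemma~\ref{lem:scale} applies again.

\subsection{Necessity in part (a)}
We construct $P$ as the value function of the second variation, in the spirit of the classical Jacobi--Riccati theory. For second-order tests of the convexity of sets, see also \cite{reissig}.

A \emph{path} on $[0,H]$ consists of step functions $W(\tau)\in\sW$ and $\iota(\tau)>0$, a solution $z$ of \eqref{eq:z} with values in $(0,Z)$, and a square-integrable function $\eta$. To it we attach the solutions of
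\begin{equation}\label{eq:var}
\dot y=\eta-L'(z)y,\qquad
\dot J=\frac{c\eta^2}{\iota}-L'(z)J-L''(z)y^2,
\end{equation}
with $y(0)=J(0)=0$.

\begin{lemma}\label{lem:neg}
Let $0<\gamma\le2$. If a path has $y(H)=0$ and $J(H)<0$, then $\Tmp^{[\gamma]}$ is nonconvex for some instance. If $W,\iota,\eta$ are constant on the cells of a uniform partition of $[0,H]$ with step $\Delta$, the instance can be chosen with this $\Delta$.
\end{lemma}
\begin{proof}
Suppose first that the data are constant on such cells. Append one cell with $\eta=0$ and with the constant current that brings $z$ exactly to $Z$. This current is positive because $L(Z)>0$. At the new final time $M\Delta$ we still have $y=0$ and $J<0$.

Put $x_t=\iota_t^{1/m}$ and $\xi_t=\eta_t/(mx_t^{m-1})$. At $\varepsilon=0$, the first two derivatives of $(x_t+\varepsilon\xi_t)^m$ are $\eta_t$ and $c\eta_t^2/\iota_t$. Hence \eqref{eq:var} are the first and second variational equations of \eqref{eq:z} along $x+\varepsilon\xi$, and
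\[
z_M(x+\varepsilon\xi)=Z+\tfrac12J(M\Delta)\varepsilon^2+o(\varepsilon^2).
\]
All other constraints are strict at $x$. For small $\varepsilon>0$, both $x\pm\varepsilon\xi$ are thus interior points of $\Tmp^{[\gamma]}$. Their midpoint $x$ is not interior, since raising $x_M$ violates the limit. A convex set has convex interior, so $\Tmp^{[\gamma]}$ is nonconvex.

For a general path, use the partition with step $H/n$. Move each switching time of $W$ and $\iota$ to a nearest grid point, and replace $\eta$ by its cell averages. As $n\to\infty$, the trajectory $z$ converges uniformly, the coefficients in \eqref{eq:var} converge boundedly almost everywhere, and $\eta$ converges in mean square. So $y$ and $J$ converge uniformly.

The value of $y(H)$ produced by $\eta\equiv1$ is bounded away from zero. We can therefore restore $y(H)=0$ by adding to $\eta$ a constant that tends to zero. For large $n$, we still have $J(H)<0$ and $0<z<Z$, and the first case applies.
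\end{proof}

Now suppose that the line is $\gamma$-convex, with $c>0$. For $0<\zeta<Z$, define
\[
cP(\zeta)=\inf\{J(H):z(H)=\zeta,\ y(H)=1\},
\]
where the infimum is over all paths of all durations. Such paths exist, so $P<\infty$. Fix one short continuation from $\zeta$ that steers $y$ from $1$ to $0$. It changes the final value $J$ into $K_1J+K_2$, with constants $K_1>0$ and $K_2$. By Lemma~\ref{lem:neg}, $K_1J+K_2\ge0$. Hence $P(\zeta)$ is finite. By scaling $\eta$, the infimum of $J$ over paths ending at $(\zeta,y_1)$ is $cP(\zeta)y_1^2$ for every $y_1\ne0$.

\emph{Fast heating gives (i).} Let $0<d<Z-\zeta$. Extend a path ending at $(\zeta,y_1)$ for a short time $\delta$, using the constant current that carries $z$ to $\zeta+d$. Choose $\eta$ so that $y$ moves affinely to $1$. Then $\iota=d/\delta+O(1)$ and $\eta=(1-y_1)/\delta+O(1)$. So $J$ increases by $c(1-y_1)^2/d+O(\delta)$. Letting $\delta\to0$ and then taking the infimum gives
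\[
P(\zeta+d)\le P(\zeta)y_1^2+(1-y_1)^2/d .
\]
The choice $y_1=1$ shows that $P$ is nonincreasing. For small $d$, the choice $y_1=1-P(\zeta)d$ gives
\[
P(\zeta+d)\le P(\zeta)-P(\zeta)^2d+P(\zeta)^3d^2.
\]
Thus $P'\le-P^2$ wherever $P$ is differentiable, which is almost everywhere.

\emph{Unloaded motion gives (ii).} Fix $W$ and put $\Phi=cPL-L'$. Let $\zeta_1,\zeta_2\in(0,Z)$ be such that $L$ does not vanish on the closed segment between them, and $\zeta_2-\zeta_1$ has the sign of $-L$. A small constant current $\iota>0$ carries $z$ from $\zeta_1$ to $\zeta_2$.

With $\eta=0$, the function $y=L(z)-\iota=-\dot z$ solves the first equation in \eqref{eq:var}. The second gives $\frac{d}{d\tau}(J/y)=L''(z)\dot z$, so $J/y-L'(z)$ is constant. Write $y_i=L(\zeta_i)-\iota$, and append this motion to the paths ending at $(\zeta_1,y_1)$. Since $y_2/y_1>0$, taking the infimum gives
\[
cP(\zeta_2)y_2^2\le y_2\big(cP(\zeta_1)y_1+L'(\zeta_2)-L'(\zeta_1)\big).
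\]
As $\iota\to0$, this becomes $L(\zeta_2)(\Phi(\zeta_2)-\Phi(\zeta_1))\le0$. So $\Phi$ is nondecreasing on each of the intervals $\{L<0\}$ and $\{L>0\}$. If $L$ has a zero in $(0,Z)$, then $\Phi$ is continuous there, because $P$ is locally bounded. This proves (ii). \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Part (a)}
The polynomial $\Pi$ is strictly convex and $\Pi(\Tlo)\le0$. Equality forces $\iota=0$, and then $\Pi'(\Tlo)>0$. This gives the two simple roots and their position. Since $\Pi$ is monic with no cubic or quadratic term,
\[
\Pi=(T-s_1)(T+s_2)(T^2-pT+q),\qquad 4q-p^2=g_3 .
\]
Unlike in \cite{rls}, $s_2$ may be zero or negative, but $g_1,g_2,g_3$ are still positive. Partial fractions give
\begin{align*}
\frac1\Pi={}&\frac1{s_1+s_2}\Big(\frac1{g_1(T-s_1)}-\frac1{g_2(T+s_2)}\Big)\\
&-\frac{p(2T-p)+2s_1s_2}{g_1g_2(T^2-pT+q)}=-\Gamma'(T).
\end{align*}
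The equation is $\dot T=-b\,\Pi(T)/C$, and $\Pi$ has the sign of $T-s_1$ for $T>-s_2$. The claims follow by separation of variables.

\subsection{Reduction to the temperature limit}
Put $h_W(\beta)=cL_W(Z)\beta^2-cL_W'(Z)\beta+L_W''(Z)$. Since $d/dz=(R/C)\,d/dT$, at the temperature limit we have
\begin{equation}\label{eq:dict}
L=\frac QR,\qquad L'=\frac NC,\qquad L''=\frac{R\,(Q''-\alpha N)}{C^2}.
\end{equation}
With $\beta=R(\Thi)\nu/C$, the criterion in part (b) becomes
\begin{equation}\label{eq:critz}
\exists\,\beta\in[0,1/Z]:\quad h_W(\beta)\le0\quad\forall W\in\sW.
\end{equation}

\begin{lemma}\label{lem:end}
In the quartic model, $L''$ is nondecreasing. Moreover, let $\sigma\ge Z$ and $s=z-Z+\sigma$. For all $z\in[0,Z]$,
\[
F(z):=cL-csL'+s^2L''\le\max\{0,\sigma^2h(1/\sigma)\}.
\]
\end{lemma}
\begin{proof}
In this proof only, extend $Q$ by replacing $T^4$ with $\max(T,0)^4$. The map $z(T)$ sends $\{T:R(T)>0\}$ onto $\R$, so $L$ becomes a $C^3$ function on $\R$. For $T\le\Tlo$ we have $Q\le0\le Q'$. For $T\ge\Tlo$ the function $RQ'-r_1Q$ is nondecreasing. Hence $L'=(RQ'-r_1Q)/(CR)\ge0$ everywhere.

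Let $\ell=r_1/C$, $U=RQ''/C^2$, and $V=R^2Q'''/C^3$. Both $U$ and $V$ are nonnegative and nondecreasing in $z$. Differentiation in $z$ gives
\begin{gather*}
L''=U-\ell L',\qquad U'=\ell U+V,\\
L'''=U'-\ell L''=V+\ell^2L'\ge0 .
\end{gather*}
This proves the first claim, and shows that $U'$ is nonnegative and nondecreasing.

On $[Z-\sigma,Z]$ we have $s\ge0$ and $F'=sK$, where $K=(2-c)L''+sL'''$. On the final subinterval where $L''\ge0$, we have $K\ge0$. On the initial subinterval where $L''<0$,
\[
K/|L''|=-(2-c)+\ell s+sU'/|L''|
\]
is nondecreasing. So $K$ can change sign only from negative to positive, and $F$ attains its maximum at an endpoint. The endpoint values are $F(Z-\sigma)=cL(Z-\sigma)\le0$ and $F(Z)=\sigma^2h(1/\sigma)$.
\end{proof}

\subsection{Part (b)}
Let $\gamma<2$, and suppose that \eqref{eq:critz} holds. If $\beta=0$, each $L_W$ is concave on $[0,Z]$ by Lemma~\ref{lem:end}, and Theorem~\ref{thm:gen}(a) applies with $P=0$. If $\beta>0$, take $\sigma=1/\beta$ and $P=1/s$. Then $P'=-P^2$ and $(cPL-L')'=-F/s^2\ge0$, so the theorem applies again.

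Conversely, suppose that the line is $\gamma$-convex, and take $P$ from Theorem~\ref{thm:gen}(a). If $P(z)>0$, then $1/P$ is positive and nondecreasing on $(0,z]$, with derivative at least $1$ almost everywhere. Hence $P(z)\le1/z$ in all cases, and $\beta=\lim_{z\uparrow Z}P(z)$ lies in $[-\infty,1/Z]$.

Fix $W$. Near $Z$ we have $L>0$, so (i) and (ii) give, almost everywhere there,
\[
0\le cP'L+cPL'-L''\le-cLP^2+cL'P-L''.
\]
Letting $z\uparrow Z$ shows that $\beta$ is finite and $h_W(\beta)\le0$. If $\beta<0$, then $h_W(0)\le h_W(\beta)$ for every $W$, and we replace $\beta$ by $0$. This proves \eqref{eq:critz}.

For $\gamma=2$, condition \eqref{eq:critz} says that $L_W''(Z)\le0$ for all $W$. If it holds, each $L_W$ is concave on $[0,Z]$, and Lemma~\ref{lem:scale} applies with $\psi=z$ and $\varphi(\iota)=\iota$. Conversely, a $2$-convex line is $\gamma$-convex for every $\gamma<2$, because $x\mapsto x^m$ is convex and $\Tmp$ is downward closed. Letting $c\to0$ in \eqref{eq:critz} gives $L_W''(Z)\le0$.

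\subsection{Part (c)}
Evaluate $L,L',L''$ at $Z$. By \eqref{eq:dict}, the inequality $\gamma\le\gamma^*$ is equivalent to $4LL''\le c(L')^2$. This says that $h\le0$ at its minimizer $\beta=L'/(2L)$, so it is necessary for \eqref{eq:critz}.

For sufficiency, we check that this $\beta$ is at most $1/Z$. Otherwise $d=2L/L'<Z$. Since $L(0)=0$ and $L''$ is nondecreasing, we would have
\[
0\le L(Z-d)\le L-dL'+\tfrac12d^2L''\le(c/2-1)L<0,
\]
a contradiction. \qed

\section{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}
\emph{Part (a).} With $\kappa=L'$ and $\chi=\tanh(\kappa\Delta/4)/(\kappa\Delta/4)$, the hypothesis says that $4\chi LL''>c\kappa^2$ at $Z$. By continuity, it also holds at some $\zeta\in(0,Z)$ with $L(\zeta)>0$. Evaluate all coefficients at $\zeta$, and note that $L''>0$ there.

Consider the path $z\equiv\zeta$, $\iota\equiv L$, with $\eta=e^{-\kappa(t-1)\Delta/2}$ on interval $t\le n$. Put $g=e^{\kappa\tau/2}\eta$ and $Y=e^{\kappa\tau/2}y$. Then \eqref{eq:var} gives
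\[
\dot Y=g-\frac\kappa2Y,\qquad
e^{\kappa\tau}J(\tau)=\int_0^\tau\Big(\frac{c\,g^2}{L}-L''Y^2\Big).
\]
The function $g$ is $\Delta$-periodic, and direct integration shows that its period means satisfy $\langle g\rangle^2=\chi\langle g^2\rangle$. The function $Y$ is bounded uniformly in $n$, so $\int_0^{n\Delta}Y=2n\Delta\langle g\rangle/\kappa+O(1)$. By Cauchy--Schwarz,
\[
\int_0^{n\Delta}Y^2\ge 4n\Delta\chi\langle g^2\rangle/\kappa^2-O(1).
\]
On interval $n+1$, choose the constant $\eta$ that returns $y$ to zero. There $g$ and $Y$ are again bounded uniformly in $n$. At $H=(n+1)\Delta$ we obtain
\[
e^{\kappa H}J(H)\le n\Delta\langle g^2\rangle\Big(\frac cL-\frac{4\chi L''}{\kappa^2}\Big)+O(1).
\]
This is negative for large $n$, and Lemma~\ref{lem:neg} applies.

\emph{Part (b).} Let $\sigma(\tau)=CS(\tau)/R(\Thi)$. By \eqref{eq:ric} and \eqref{eq:dict}, we have $\sigma\ge Z$ and $c\dot\sigma=\max\{0,\sigma^2h(1/\sigma)\}$. In Lemma~\ref{lem:scale}, take $\iota=x^m$ and $w=\psi=s^{1/m}$, where $s=z-Z+\sigma(\tau)$. Then
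\[
mG=\frac{x^m}{w^{m-1}}+s^{-c}\big(\dot\sigma-L(z)\big).
\]
The first term is convex. Since $d/dw=ms^c\,d/dz$, the second term has second derivative $m^2s^{c-2}(c\dot\sigma-F(z))$ in $w$. This is nonnegative by Lemma~\ref{lem:end}, so $G$ is convex. \qed

\end{document}
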